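# Speed Limits for Differentially Private Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradients, momentum and long proposals let Markov chain Monte Carlo (MCMC) explore a posterior much faster than a random walk. We show that this advantage largely disappears when effort is measured in privacy loss. Every general-purpose exact sampler with a Gaussian-type Rényi privacy guarantee obeys the displacement bound of a diffusion. On a log-concave posterior, no such sampler decorrelates any observable faster than the Langevin diffusion with the same privacy, up to a universal constant. For stationary samplers driven by noisy gradients, a variance comparison with constant 1.19 holds without convexity. Barker's random walk matches the diffusion without using gradients, and its best tuning for a given posterior expectation is determined by optimal transport.

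## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) and its Rényi variant (Mironov, 2017) put a price on each use of sensitive data. In private MCMC, this price decides how long a chain may run.

Private Bayesian samplers are of three main kinds: i) samplers driven by noisy gradients (Wang et al., 2015), ii) samplers with a randomised accept-reject test (Heikkilä et al., 2019; Yıldırım and Ermiş, 2019), and iii) samplers that hide their intermediate states or draw from the posterior directly (Altschuler and Talwar, 2022; Gopi et al., 2022). Private Hamiltonian Monte Carlo (HMC) combines the first two (Räisä et al., 2021).

The privacy guarantees of these methods do not say which one makes the best use of a budget. Heikkilä et al. (2019), who built private MCMC from the acceptance test of Barker (1965), end with two questions. Do samplers such as HMC keep their advantage under DP? Which proposal extracts the most information about the posterior from a given budget? We answer both for general-purpose methods whose privacy rests on a Lipschitz bound for the log-likelihood.

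### 1.1 Our contribution

Our main result, Theorem 2, compares every exact private sampler with the Langevin diffusion, for all observables at once and with a constant independent of the dimension. It assumes nothing about how the sampler is computed or how its privacy is proved. It covers log-concave posteriors, and also multimodal ones when the privacy cost of a step is small. It rests on Theorem 1, which shows that privacy and exactness together force diffusive motion.

For noisy-gradient samplers we obtain asymptotically sharp constants (Theorem 3) and the optimal order of the cost of one approximate sample (Theorem 4). We then show that Barker's random walk attains the variance limit (Theorem 5), and find its optimal tuning (Theorem 6).

## 2 Background

### 2.1 Differential privacy

A dataset determines a posterior $\pi_V\propto e^{-V}$ on $\mathbb R^d$. Let $\mathcal V$ be the set of smooth potentials $V$ with bounded Hessian and $\int e^{-V}<\infty$.

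Fix $L>0$. Two potentials in $\mathcal V$ are *adjacent* if their difference is $L$-Lipschitz. Adding a record with an $L$-Lipschitz log-likelihood makes such a change, and a general-purpose method has to protect all of them.

The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha dQ$. Its limit at $\alpha=1$ is written $\mathrm{KL}$.

**Definition 1 (Privacy cost).** A mechanism $\mathcal M$ has *cost* $B$ if
$$D_\alpha(\mathcal M(V)\|\mathcal M(V'))\le \alpha BL^2/2$$
for all $\alpha>1$ and all adjacent $V,V'$.

This is Rényi DP with $\epsilon(\alpha)=\alpha BL^2/2$. Releasing $\nabla V(\theta)+\mathcal N(0,I/B)$ has cost $B$, and costs add under composition.

**Definition 2 (Exact sampler).** An *exact sampler with cost $\beta$* is a family of Markov kernels $P_V$ on $\mathbb R^d$ such that $\pi_VP_V=\pi_V$ for every $V\in\mathcal V$, and $V\mapsto P_V(\theta,\cdot)$ has cost $\beta$ for every $\theta$.

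One step of $P_V$ may be a whole run of another algorithm, with hidden momenta, temperatures or particles. Only its output has to be private.

### 2.2 The Langevin diffusion

Write $\pi=\pi_V$ and $\bar g=g-\pi(g)$. Norms and inner products of functions are those of $L^2(\pi)$. The Langevin diffusion is
$$d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt2\,dW_t.$$
Its semigroup is $T_t=e^{-tA}$, where $A=-\Delta+\nabla V\cdot\nabla$, and its Dirichlet form is $\mathcal E(f)=\pi(|\nabla f|^2)$. Our benchmark for the variance achievable at cost $B$ is
$$U_B(g)=\langle\bar g,(I+BA)^{-1}\bar g\rangle=\sup_{f\in C_c^\infty}\frac{\langle f,\bar g\rangle^2}{\|f\|^2+B\mathcal E(f)}.\tag{1}$$
As $B\to\infty$, the product $BU_B(g)$ increases to $R(g)=\sup_f\langle f,\bar g\rangle^2/\mathcal E(f)$.

Throughout, privacy statements are conditional on the starting point. Variances refer to a stationary start unless we say otherwise.

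**Lemma 1.** The Langevin path on $[0,2B]$ has cost $B$. For $g\in L^2(\pi)$, the variance of its time average is at most
$$\min\Big\{\Big(1+\frac1{2e}\Big)U_B(g),\ \frac{R(g)}B\Big\}.\tag{2}$$

*Proof.* The cost follows from Girsanov's theorem. The variance is $\langle\bar g,v(2BA)\bar g\rangle$, where $v(x)=2(x-1+e^{-x})/x^2\le 2/x$. Moreover $(1+x/2)v(x)=1+q(x)/x^2$, with $q(x)=x-2+(2+x)e^{-x}$. Since $q(0)=q'(0)=0$ and $q''(x)=xe^{-x}\le1/e$, we have $q(x)\le x^2/(2e)$. ∎

## 3 Limits of privacy-preserving MCMC

We first treat arbitrary exact samplers, and then specialise to noisy gradients.

### 3.1 Private samplers move diffusively

**Theorem 1.** Let $P$ be an exact sampler with cost $\beta>0$, and let $V\in\mathcal V$. Draw $X\sim\pi$ and $Y\sim P_V(X,\cdot)$. For Borel sets $S,S'$ at distance at least $D$,
$$\Pr(X\in S,\,Y\in S')\le\sqrt{\pi(S)\pi(S')}\,\exp\Big(\frac{\beta L^2}8-\frac{D^2}{8\beta}\Big).\tag{3}$$

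*Proof.* The idea is to add records that make $S'$ improbable relative to $S$. Exactness then makes the move from $S$ to $S'$ rare, and privacy carries this back to the original dataset.

Let $\lambda=kL$ for an integer $k\ge0$. Let $\varphi$ be bounded, smooth and $\lambda$-Lipschitz, with bounded Hessian. For $k\ge1$, the potentials $V-j\varphi/k$, $j=0,\dots,k$, form a chain of adjacent pairs. For $k=0$ take $\varphi=0$. Group privacy (Proposition 1) with $\alpha=2$ and the Cauchy–Schwarz inequality give
$$P_V(\theta,S')^2\le e^{\beta\lambda^2}P_{V-\varphi}(\theta,S').$$
The measure $e^\varphi\pi$ is invariant for $P_{V-\varphi}$, so
$$\int P_V(\theta,S')^2e^{\varphi}\,d\pi\le e^{\beta\lambda^2}\int_{S'}e^\varphi\, d\pi.$$
By mollification this also holds for $\varphi=\lambda\min\{\operatorname{dist}(\cdot,S'),D\}$, which equals $\lambda D$ on $S$ and $0$ on $S'$. Another application of Cauchy–Schwarz yields
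$$\Pr(X\in S,Y\in S')^2\le\pi(S)\pi(S')\,e^{\beta\lambda^2-\lambda D}.$$
Choose $k$ with $|\lambda-D/(2\beta)|\le L/2$. Then $\beta\lambda^2-\lambda D\le\beta L^2/4-D^2/(4\beta)$. ∎

For the Langevin diffusion at time $t=2\beta$, the leading exponent in (3) is $-D^2/(4t)$. This is the true short-time exponent of the heat kernel, so its constant cannot be improved.

The proof only adds $k$ copies of one record. It therefore also covers kernels that depend on the individual records.

### 3.2 A comparison for every observable

Theorem 1 concerns sets that are far apart. A lower bound on curvature turns it into a statement about all functions.

**Theorem 2.** There is a universal constant $C\ge1$ with the following property. Let $P$ be an exact sampler with cost $\beta$, where $\beta L^2\le4$. Let $V\in\mathcal V$ satisfy $\nabla^2V\succeq-KI$, where $K\ge0$ and $K\beta\le1/128$. Then, with $X,Y$ as in Theorem 1,
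$$\mathbb E\big(f(X)-f(Y)\big)^2\le C\beta\,\mathcal E(f)\tag{4}$$
for every $f$ in the domain of $\mathcal E$.

*Proof.* We smooth $f$ with the Langevin semigroup for a time of order $\beta$, and apply Theorem 1 to layers around the level sets of the result. The details are in Supplement B. ∎

For log-concave posteriors the curvature condition holds with $K=0$. Thus reducing the autocorrelation of $f$ below $1/2$ requires cost at least $\min\{4/L^2,\operatorname{Var}_\pi(f)/(C\mathcal E(f))\}$, whether or not the sampler is reversible.

Reversible samplers include Metropolis-adjusted Langevin and HMC with full momentum refreshment. For them we can bound the Monte Carlo error itself.

**Corollary 1.** In Theorem 2, suppose that $P_V$ is reversible. Run it for $n$ steps, at total cost $B=n\beta$. Then for every $g\in L^2(\pi)$,
$$\operatorname{Var}\Big(\frac1n\sum_{j=1}^ng(\theta_j)\Big)+\frac{\operatorname{Var}_\pi(g)}n\ge\frac{U_B(g)}C.$$

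*Proof.* The first term is $\langle\bar g,v_n(P_V)\bar g\rangle$, where $v_n(x)=n^{-2}\sum_{j,k=1}^nx^{|j-k|}\ge0$ on $[-1,1]$. We claim that
$$v_n(x)+\frac1n\ge\frac1{1+n(1-x)}.$$
This is clear for $x\le0$. For $x>0$, cut each link of the path $1,\dots,n$ independently with probability $1-x$. Then $v_n(x)$ is the expected sum of the squared relative sizes of the blocks. By Cauchy–Schwarz and Jensen, it is at least the reciprocal of the expected number of blocks, which proves the claim.

The left side of the corollary is therefore at least
$$\sup_f\frac{\langle f,\bar g\rangle^2}{\|f\|^2+n\langle f,(I-P_V)f\rangle}.$$
Now use $\langle f,(I-P_V)f\rangle=\frac12\mathbb E(f(X)-f(Y))^2$, together with (4) and (1). ∎

By Lemma 1, the effective sample size, capped at $n$, is at most a universal multiple of that of the Langevin diffusion with the same cost.

### 3.3 Sharp constants for noisy gradients

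A *gradient algorithm* sees the data only through
$$dY_t=\nabla V(\theta_t)\,dt+dW_t,\qquad 0\le t\le B.\tag{5}$$
It steers $\theta_t$ using $\theta_0$, its own randomness and the past of $Y$. We assume that the resulting equations have a solution that is unique in law. By Girsanov's theorem its cost is $B$.

Holding $\theta_t$ fixed on an interval gives the usual Gaussian mechanism for a gradient. Sweeping the segment from $\theta$ to $\theta'$ in time $|\theta-\theta'|^2/c$ gives $V(\theta')-V(\theta)+\mathcal N(0,c)$. This is the full-data test statistic of Heikkilä et al. (2019), up to known terms and sign.

The algorithm is *stationary* if, for every $V$, a start $\theta_0\sim\pi_V$ gives $\theta_t\sim\pi_V$ for all $t$. Examples are:

- the Langevin diffusion, $d\theta=-2\,dY$;
- its non-reversible versions with an added skew drift, after rescaling time;
- Hamiltonian dynamics with friction $\gamma$, given by $d\theta=2\gamma p\,dt$ and $dp=-2\gamma\,dY-2\gamma^2p\,dt$, with $p_0\sim\mathcal N(0,I)$.

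**Theorem 3.** For every stationary gradient algorithm, every $V\in\mathcal V$ and every $g\in L^2(\pi)$,
$$\operatorname{Var}\Big(\frac1B\int_0^Bg(\theta_t)\,dt\Big)\ge U_B(g).$$

*Proof.* The time average must respond correctly to every perturbation of $V$, and (5) limits the information available for that response. See Supplement C. ∎

With Lemma 1, the variance of the Langevin diffusion is within a factor $1+1/(2e)<1.19$ of the best stationary gradient alg, for every posterior, observable and budget. If $R(g)<\infty$, the factor tends to $1$ as $B\to\infty$.

### 3.4 Approximate samplers

We now drop exactness and stationarity, and ask for one approximate sample from a data-independent start.

**Theorem 4.** There are universal constants $c,C>0$ such that the following holds for all $d\ge1$ and $0<\delta\le1/4$. Suppose that the output of a gradient algorithm is within total variation $\delta$ of $\pi_V$ whenever $I\preceq\nabla^2V\preceq3I$ and $\nabla V(0)=0$. Then
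$$B\ge c\log(d/\delta)-C.$$
The unadjusted Langevin algorithm achieves this accuracy with $B\le C\log(d/\delta)$.

*Proof.* Output probabilities are entire functions of a perturbation parameter, whereas posterior probabilities can have poles. See Supplement D. ∎

An ideal posterior draw has cost $1$ on this class (Gopi et al., 2022). Gaussian gradient noise therefore loses an unavoidable logarithmic factor.

## 4 Optimal privacy-preserving MCMC

### 4.1 Barker's random walk

Let $\sigma(x)=1/(1+e^{-x})$. Let $Z$ be uniform on the centred ball of radius $\sqrt{d+2}$, so that $\mathbb EZZ^\top=I$. The *Barker chain* proposes $\theta'=\theta+sZ$ and accepts with probability $\sigma(V(\theta)-V(\theta'))$. It is reversible for $\pi_V$. We release every state but keep rejected proposals secret.

**Theorem 5.** Run the Barker chain for $n=\lceil8B/s^2\rceil$ steps.

1. For adjacent potentials with Hessians bounded by $M$, the order-$\alpha$ divergence between the two chains is at most $\alpha BL^2/2+O(s)$ as $s\to0$. The implied constant depends only on $\alpha,B,L,M,d$.
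2. For every $V\in\mathcal V$ and $g\in L^2(\pi)$, the variance of $n^{-1}\sum_jg(\theta_j)$ converges as $s\to0$ to the Langevin variance in Lemma 1.

*Proof.* The identity $\sigma(x)+\sigma(-x)=1$ makes a rejection uninformative to first order. See Supplement E. ∎

The variance limits of Corollary 1 and Theorem 3 are thus reached without evaluating any gradient.

### 4.2 Choosing the proposal

Theorem 3 leaves one freedom: the budget need not be spent where the posterior has its mass.

Let $V_0\in\mathcal V$ be a public pilot potential. Suppose that $\pi=\pi_{V_0}$ satisfies a Poincaré inequality $\operatorname{Var}_\pi(f)\le C_P\mathcal E(f)$. A *weight* is a smooth function $w>0$ with $\pi(w)=1$ that is constant outside a compact set.

The *weighted Barker chain* starts from $w\pi$, uses the potential $V-\log w$, and gives its states importance weights $1/w$. In the small-step limit this is a time change, equivalent to making the proposal variance proportional to $w(\theta)$. The privacy bound of Theorem 5 still applies.

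For bounded $g$, define
$$\mathcal W(g)=\sup_{\operatorname{Lip}(f)\le1}\langle f,\bar g\rangle.$$
By Kantorovich duality, this is the cost of optimally transporting $\bar g_+\pi$ to $\bar g_-\pi$. Let $\mathrm{MSE}_V$ denote the mean squared error for estimating $\pi_V(g)$.

**Theorem 6.**

1. Let $(\mathcal M_B)$ be any mechanisms satisfying $\mathrm{KL}(\mathcal M_B(V)\|\mathcal M_B(V'))\le B\operatorname{Lip}(V-V')^2/2$ on $\mathcal V$. For every $\eta>0$,
$$\liminf_{B\to\infty}\ \sup_{\|V-V_0\|_\infty\le\eta}B\cdot\mathrm{MSE}_V\ge\mathcal W(g)^2.$$
2. For every $\kappa>0$ there are a weight $w$, a radius $\eta>0$ and an estimator based on the weighted Barker chain such that
$$\limsup_{s\to0}B\cdot\mathrm{MSE}_V\le\mathcal W(g)^2+\kappa$$
for all $B>0$ and all $V\in\mathcal V$ with $\|V-V_0\|_\infty\le\eta$.

*Proof.* See Supplement F. ∎

The hypothesis in part 1 holds for any mechanism that has cost $B$ for every $L$, including all gradient algorithms.

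In part 2, the measure $w\pi$ is a regularised *transport density*: it spreads mass along the segments of the optimal plan in proportion to their length. So the best proposal variance is proportional to the transport density divided by the posterior density.

## 5 Examples

**A Gaussian posterior.** For $\pi=\mathcal N(0,1)$ we have $R(\theta)=R(\theta^2)=1$. For Hamiltonian dynamics with friction $\gamma$, in physical time $2\gamma t$, the corresponding Poisson equations have solutions
$$\gamma\theta+p\qquad\text{and}\qquad\tfrac12(\gamma+\gamma^{-1})\theta^2+\theta p+\tfrac1{2\gamma}p^2.$$
Hence $B$ times the variance of the time average tends to $1$ for $\theta$, and to $1+\gamma^{-2}$ for $\theta^2$. Momentum gains nothing for the mean and strictly loses for the second moment.

**Two modes.** Let $\pi=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ with $a\ge2$, and let $g=\operatorname{sign}(\theta)$. Clipping $a\theta$ to $[-1,1]$ gives a function $f$ with $\langle f,g\rangle\ge1/2$ and $\mathcal E(f)\le2ae^{-a^2/2}$. Therefore
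$$U_B(g)\ge\frac1{4(1+2aBe^{-a^2/2})}.$$
Every stationary gradient algorithm needs a cost exponential in $a^2$ to weigh the two modes. In contrast, $\mathcal W(g)^2\le1+a^2$, so the tuned Barker chain needs only a quadratic cost.

This example also shows that Theorem 2 needs a curvature condition. Partition $\mathbb R$ into translates of $[-2a,2a)$ and resample exactly within the current cell. By Hoeffding's lemma this sampler has cost $4a^2$, yet it changes mode with probability bounded away from zero.

## 6 Related work

Besides the works in the Introduction, privacy guarantees for MCMC are given by Zhang and Zhang (2023) and Bertazzi et al. (2025). The latter also show that a private chain cannot be close to a posterior that is itself not private. Our lower bounds apply to private posteriors as well. Asi et al. (2026) prove lower bounds for private selection from Gaussian aggregates. Chatterji et al. (2022) give worst-case oracle bounds for stochastic gradient sampling, and Betancourt (2015) argues that subsampling undermines HMC. We know of no earlier comparison that covers all exact private samplers, posterior by posterior and observable by observable.

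Without privacy, lifting and non-reversibility do accelerate sampling (Chen et al., 1999; Rey-Bellet and Spiliopoulos, 2015). Bounds like (3) are classical for reversible local dynamics (Carne, 1985; Davies, 1992). The exponential tilt in our proof is Davies's method, with privacy replacing both reversibility and locality.

When $X$ and $Y$ are independent, the passage from (3) to (4) is the known implication from concentration to a Poincaré inequality (Wang, 1997; Milman, 2009; Ledoux, 2011). We borrow semigroup smoothing and the Harnack inequality from that work, and treat arbitrary couplings.

Theorem 3 is a Cramér–Rao argument. Its relatives include the efficiency of empirical estimators for Markov chains (Greenwood and Wefelmeyer, 1995) and the fluctuation–response inequality of Dechant and Sasa (2020). Analyticity is a known obstruction for Bernoulli factories (Nacu and Peres, 2005), and the small-step diffusion limit goes back to Gelfand and Mitter (1991).

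Chak et al. (2025) optimise importance weights for non-private Langevin dynamics, and Bouchitté and Buttazzo (2001) identify optimal conductivities with transport densities. Theorem 6 adds that this design is optimal among private mechanisms.

## 7 Discussion

For general-purpose samplers, the way to improve on a random walk under privacy is to change where the budget is spent. Gradients may still save a great deal of computing time, which we have not measured. In particular, Theorem 5 takes the step size to zero.

The results have limits. Methods built for a single model, such as releasing noisy sufficient statistics, need not work on all of $\mathcal V$ and are not covered. Theorem 6 is local and needs a pilot. We have not optimised the constant in Theorem 2, and we do not know whether Corollary 1 holds without reversibility.

# Supplement

## A Results used in the proofs

**Proposition 1** (Bun and Steinke, 2016). If $\mathcal M$ has cost $\beta$, and $V,V'$ are joined by $k$ adjacent pairs, then $D_\alpha(\mathcal M(V)\|\mathcal M(V'))\le\alpha\beta k^2L^2/2$.

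**Proposition 2** (Wang, 1997; Bakry et al., 2014, Sections 3.2 and 5.6). For $V\in\mathcal V$, the space $C_c^\infty$ is a core for $A$ and for $\mathcal E$. If $\nabla^2V\succeq-KI$, then for $f\in C_c^\infty$ and bounded $h\ge0$,
$$|\nabla T_tf|\le e^{Kt}\,T_t|\nabla f|,\qquad (T_th(y))^2\le T_t(h^2)(x)\exp\Big(\frac{K|x-y|^2}{1-e^{-2Kt}}\Big).$$
For $K=0$ the last exponent is read as $|x-y|^2/(2t)$.

**Proposition 3** (Reed and Simon, 1980, Theorems VIII.20 and VIII.25). If self-adjoint operators $A_s$ converge to $A$ pointwise on a common core, then $F(A_s)\to F(A)$ strongly for every bounded continuous $F$.

**Lemma 2.** For probability measures $P,Q$ and bounded $H$,
$$(\mathbb E_PH-\mathbb E_QH)^2\le\tfrac23\,\mathrm{KL}(P\|Q)\,\big(\mathbb E_PH^2+2\,\mathbb E_QH^2\big).$$

*Proof.* The standard inequality $x\log x-x+1\ge\frac32(x-1)^2/(x+2)$ gives $\mathrm{KL}(P\|Q)\ge\frac32\int(p-q)^2/(p+2q)$, where $p,q$ are densities. Apply Cauchy–Schwarz to $\int H(p-q)$. ∎

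## B Proof of Theorem 2

Let $Q$ be the law of $(X,Y)$, and put $r=\sqrt\beta$. Both marginals of $Q$ are $\pi$, so by density it suffices to treat $f\in C_c^\infty$.

**Step 1: layers.** For nonempty Borel sets $S,S'$, let
$$S_j=\{x\in S: jr\le\operatorname{dist}(x,S')<(j+1)r\},$$
and define $S'_k$ with the roles of the two sets exchanged. The sets $S_j$ and $S'_k$ are at distance at least $r\max\{j,k\}$. Since $e^{\beta L^2/8}<2$, Theorem 1 gives
$$Q(S_j\times S_k')\le2\sqrt{\pi(S_j)\pi(S'_k)}\,e^{-\max\{j,k\}^2/8}\le\big(\pi(S_j)+\pi(S'_k)\big)e^{-(j^2+k^2)/16}.$$
Summing, and using $\sum_{k\ge0}e^{-k^2/16}\le5$, we obtain
$$Q(S\times S')\le5\sum_{j\ge0}e^{-j^2/16}\big(\pi(S_j)+\pi(S'_j)\big).\tag{6}$$

**Step 2: level sets.** Let $u$ be bounded and continuous, and put
$$\omega_j(x)=\sup_{|y-x|\le(j+1)r}|u(y)-u(x)|.$$
We have
$$\mathbb E\big(u(X)-u(Y)\big)_+^2=2\iint_{a<b}Q\big(\{u>b\}\times\{u<a\}\big)\,da\,db.$$
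Apply (6) with $S=\{u>b\}$ and $S'=\{u<a\}$ whenever both are nonempty.

If $x\in S_j$, then $u(x)-\omega_j(x)<a<b<u(x)$. For fixed $x$ and $j$, these pairs $(a,b)$ lie in a triangle of area $\omega_j(x)^2/2$. Likewise, $x\in S'_j$ forces $u(x)<a<b<u(x)+\omega_j(x)$.

By Fubini's theorem, the positive part contributes at most $10\sum_je^{-j^2/16}\pi(\omega_j^2)$. The same holds for $-u$, so
$$\mathbb E\big(u(X)-u(Y)\big)^2\le20\sum_{j\ge0}e^{-j^2/16}\,\pi(\omega_j^2).\tag{7}$$

**Step 3: smoothing.** Take $t=64\beta$, $u=T_tf$ and $G=T_t(|\nabla f|^2)$. Since $Kt\le1/2$, we have $e^{2Kt}\le e$ and $K/(1-e^{-2Kt})\le1/t$. Proposition 2 gives, for all $x$ and $z$,
$$|\nabla u(z)|^2\le e\,\big(T_t|\nabla f|(z)\big)^2\le e\,G(x)\,e^{|x-z|^2/t}.$$
Integrating along segments from $x$,
$$\omega_j(x)^2\le e\,\beta\,(j+1)^2e^{(j+1)^2/64}\,G(x).$$
Now $\pi(G)=\mathcal E(f)$, and the series $\sum_j(j+1)^2e^{(j+1)^2/64-j^2/16}$ converges. So the right side of (7) is at most $C_1\beta\mathcal E(f)$, with $C_1$ universal.

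**Step 4: removing the smoothing.** The spectral theorem and $(1-e^{-x})^2\le x$ give $\|f-u\|^2\le t\mathcal E(f)$. Therefore
$$\mathbb E\big(f(X)-f(Y)\big)^2\le6\|f-u\|^2+3\,\mathbb E\big(u(X)-u(Y)\big)^2\le(384+3C_1)\,\beta\,\mathcal E(f).\qquad∎$$

## C Proof of Theorem 3

Both sides are nonnegative quadratic forms in $g$ bounded by $\|g\|^2$, so we may assume that $g$ is bounded.

Fix $f\in C_c^\infty$. Let $Q_h$ be the law of the whole run with potential $V-hf$, started from $\pi_{V-hf}$. The chain rule, Girsanov's theorem and stationarity give
$$\mathrm{KL}(Q_0\|Q_h)=\mathrm{KL}(\pi\|\pi_{V-hf})+\frac{h^2}2\,\mathbb E_{Q_0}\!\int_0^B|\nabla f(\theta_t)|^2dt=\frac{h^2}2\big(\operatorname{Var}_\pi f+B\mathcal E(f)\big)+O(h^3).$$

Let $H=B^{-1}\int_0^B\bar g(\theta_t)\,dt$. By stationarity for the perturbed potential,
$$\mathbb E_{Q_h}H=\pi_{V-hf}(\bar g)=h\langle f,\bar g\rangle+O(h^2).$$
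Also $\mathbb E_{Q_h}H^2\to\mathbb E_{Q_0}H^2$, because $H$ is bounded and $Q_h\to Q_0$ in total variation. Applying Lemma 2 and letting $h\to0$ gives
$$\langle f,\bar g\rangle^2\le\big(\|f\|^2+B\mathcal E(f)\big)\operatorname{Var}_{Q_0}H.$$
Take the supremum over $f$ in (1). ∎

## D Proof of Theorem 4

For $t\in[-1,1]^d$, let $V_t(\theta)=\sum_i(\theta_i^2+t_i\cos\theta_i)$. These potentials belong to the stated class. Draw the $t_i$ independently and uniformly, and let $x\in\mathbb R^d$ be the output of the algorithm.

**Step 1: output probabilities are entire.** Fix all parameters except $t_i$. Relative to $t_i=0$, the run has density $\exp(t_iM-t_i^2J/2)$, where $M$ is a stochastic integral with quadratic variation $J\le B$. For real $u,y$ and $z=u+\mathrm iy$,
$$\big|e^{zM-z^2J/2}\big|\le e^{uM-u^2J/2}\,e^{By^2/2}.$$
So the expectation of any $[0,1]$-valued function of the run extends to an entire function of $t_i$, bounded by $e^{B(\operatorname{Im}z)^2/2}$. This remains true after averaging over the other parameters.

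Let $\mathcal P$ be the convex set of real functions on $[-1,1]$ that have an entire extension bounded by $2e^{B(\operatorname{Im}z)^2/2}$.

**Step 2: a posterior probability has a pole.** The function $Z(z)=\int e^{-y^2-z\cos y}dy$ is entire, of exponential type, and satisfies $(\log Z)''(0)>0$. By Hadamard's factorisation theorem it has a zero $z_0$. Since $Z>0$ on the real line, we may take $\operatorname{Im}z_0>0$.

Choose an interval $I$ such that $N(z)=\int_Ie^{-y^2-z\cos y}dy$ does not vanish at $z_0$. Then $a(t_i)=N(t_i)/Z(t_i)$ is the posterior probability that $\theta_i\in I$.

For $p\in\mathcal P$ put $H=pZ-N$, so that $H(z_0)=-N(z_0)$. On the upper half-disc of radius $|z_0|+2$ we have $|H|\le e^{C_0(1+B)}$ for a universal $C_0$.

Let $\omega$ be the harmonic measure of this half-disc from $z_0$. On $[-1,1]$ it has bounded density and mass $\gamma>0$. Subharmonicity of $\log|H|$ and Jensen's inequality give
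$$\log|N(z_0)|\le\gamma\log\Big(\frac1\gamma\int_{-1}^1Z\,|p-a|\,d\omega\Big)+C_0(1+B).$$
Hence $\mathbb E|p(t_1)-a(t_1)|\ge\varepsilon:=c_1e^{-C_1B}$ for all $p\in\mathcal P$, with universal $c_1,C_1>0$.

Taking $p(t_1)=\Pr(x_1\in I\mid t_1)$ shows that $\varepsilon\le\delta$.

**Step 3: the errors accumulate over coordinates.** By Hahn–Banach separation in $L^1$, there is a function $\psi$ with $|\psi|\le1$ such that
$$\mathbb E\big[\psi(t_1)\,(p(t_1)-a(t_1))\big]\ge\varepsilon\qquad\text{for all }p\in\mathcal P.\tag{8}$$
Put $\xi_i=\psi(t_i)(\mathbf 1_I(x_i)-a(t_i))$ and $\Xi=\sum_i\xi_i$. For an exact posterior draw, Chebyshev's inequality gives $\Pr(|\Xi|>2\sqrt d)\le1/16$. For the algorithm, this probability is at most $1/16+\delta<1/2$.

Let $F$ equal $1$ on $[-3\sqrt d,3\sqrt d]$, vanish outside $[-4\sqrt d,4\sqrt d]$, and be linear in between. Set $\chi=F(\Xi)$ and $\chi_i=F(\Xi-\xi_i)$. Then $|\chi-\chi_i|\le d^{-1/2}$ and $\mathbb E\chi_i\ge1/2$.

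The formula for $\chi_i$ does not involve $t_i$. By Step 1, the function $\mathbb E[\mathbf 1_I(x_i)\chi_i\mid t_i]/\mathbb E\chi_i$ therefore lies in $\mathcal P$, and (8) yields
$$\mathbb E[\xi_i\chi_i]\ge\frac\varepsilon2-\mathbb E\big|\mathbb E[\chi_i\mid t_i]-\mathbb E\chi_i\big|\ge\frac\varepsilon2-\frac2{\sqrt d}-\sqrt{\operatorname{Var}\mathbb E[\chi\mid t_i]}.$$
Independence of the $t_i$ gives $\sum_i\operatorname{Var}\mathbb E[\chi\mid t_i]\le\operatorname{Var}\chi\le1/4$. On the other hand,
$$\sum_i\mathbb E[\xi_i\chi_i]\le\mathbb E[\Xi\chi]+\sqrt d\le5\sqrt d.$$
Summing the lower bounds now gives $d\varepsilon/2\le(5+2+\frac12)\sqrt d$, that is, $\varepsilon\le15/\sqrt d$.

Together with Step 2, we get $\varepsilon^3\le225\,\delta/d$. This is the claimed lower bound on $B$.

**Step 4: the upper bound.** Running $n$ unadjusted Langevin steps of size $h$ is a gradient algorithm with $B=nh/2$. Start from $\mathcal N(0,I/3)$, whose density is at most $3^{d/2}$ times that of $\pi$. On this class, Theorem 1 of Vempala and Wibisono (2019) states that $\mathrm{KL}_n\le e^{-nh}\mathrm{KL}_0+72hd$ for $h\le1/36$, where $\mathrm{KL}_n$ is the divergence of the $n$th iterate from $\pi$. A small enough $h$ and Pinsker's inequality finish the proof. ∎

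## E Proof of Theorem 5

**Privacy.** Fix the current state $\theta$, and reveal the unordered pair $\{Z,-Z\}$. This can only increase the divergence. Three outcomes remain: a move by $sZ$, a move by $-sZ$, and no move.

Put $a=-s\nabla V(\theta)\cdot Z$. The Hessian bound and $|(\log\sigma)'|\le1$ show that their probabilities are
$$p_\pm=\tfrac12\sigma(\pm a)\big(1+O(s^2)\big),\qquad p_0=\tfrac12+O(s^2),$$
uniformly in $\theta$ and $Z$.

Use primes for the adjacent potential, and put $b=a-a'$. Then $b=O(s)$ and $\mathbb Eb^2\le s^2L^2$. Since $(\log\sigma)'(x)=\sigma(-x)$ and $(\log\sigma)''$ is bounded,
$$p_\pm/p'_\pm-1=\pm\,\sigma(\mp a')\,b+O(s^2),\qquad p_0/p_0'-1=O(s^2).$$
Summing over the three outcomes,
$$\sum p'\Big(\frac p{p'}-1\Big)^2=\tfrac12\sigma(a')\sigma(-a')\,b^2+O(s^3)\le\frac{b^2}8+O(s^3).$$
A Taylor expansion and an average over $Z$ give
$$\mathbb E\sum p'(p/p')^\alpha\le1+\alpha(\alpha-1)s^2L^2/16+O(s^3).$$
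So one step has divergence at most $\alpha s^2L^2/16+O(s^3)$. Composition over $n$ steps proves part 1.

**Variance.** Let $P_s$ be the Barker kernel, and put $A_s=4(I-P_s)/s^2$. For $f\in C_c^\infty$,
$$(P_s-I)f=\mathbb E\Big[\Big(\tfrac12-\tfrac s4\nabla V\cdot Z\Big)\Big(s\nabla f\cdot Z+\tfrac{s^2}2Z^\top\nabla^2f\,Z\Big)\Big]+O(s^3)=-\tfrac{s^2}4Af+O(s^3).$$
The error is uniform and supported in a fixed compact set. By Propositions 2 and 3, the spectral measure of $\bar g$ under $A_s$ converges weakly to its spectral measure under $A$.

The variance is the integral of $n^{-2}\sum_{j,k}(1-s^2\lambda/4)^{|j-k|}$ against the former measure. This integrand lies in $[0,1]$ on the spectrum of $A_s$, and converges to $v(2B\lambda)$ uniformly on bounded sets. Tightness gives part 2. ∎

## F Proof of Theorem 6

We may assume that $g$ is not almost surely constant. The Poincaré inequality gives $\pi$ a finite second moment. By truncation and mollification, the supremum defining $\mathcal W(g)$ may be restricted to $f\in C_c^\infty$.

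**Lower bound.** This is a van Trees argument. Fix a $1$-Lipschitz $f\in C_c^\infty$, and let $c(t)$ clip $t$ to $|t|\le\eta/\|f\|_\infty$. Put $V_t=V_0-c(t)f$ and $\psi(t)=\pi_{V_t}(g)$. Then $\psi$ is Lipschitz and smooth near $0$, with $\psi'(0)=\langle f,\bar g\rangle$. Clipping the estimate $\hat g$ to $[-\|g\|_\infty,\|g\|_\infty]$ can only reduce its error.

Draw $t\sim\mathcal N(0,a^2)$ and $\hat g\sim\mathcal M_B(V_t)$. Let $P$ be the law of $(t,\hat g)$, and $Q$ the law of $(t-h,\hat g)$. The chain rule gives $\mathrm{KL}(P\|Q)\le h^2(a^{-2}+B)/2$.

Apply Lemma 2 to $H(t,\hat g)=\hat g-\psi(t)$ and let $h\to0$:
$$\big(\mathbb E\psi'(t)\big)^2\le(a^{-2}+B)\,\mathbb E\,\mathrm{MSE}_{V_t}.$$
Let $B\to\infty$, then $a\to0$, and take the supremum over $f$.

**Construction of the weight.** Choose a bounded, compactly supported $g_1$ with $\pi(g_1)=0$ that is close to $\bar g$ in $L^2(\pi)$. By the Poincaré inequality, $\mathcal W(g_1)$ is close to $\mathcal W(g)$.

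Let $\Gamma$ be an optimal plan between $(g_1)_+\pi$ and $(g_1)_-\pi$, and define the probability measure
$$\nu_0=\frac1{\mathcal W(g_1)}\int|x-y|\,\mathrm{Unif}[x,y]\;\Gamma(dx,dy).$$
Integration along the segments gives $|\pi(fg_1)|\le\mathcal W(g_1)\,\nu_0(|\nabla f|)$.

Convolve $g_1\pi$ and $\nu_0$ with the same narrow, compactly supported mollifier, obtaining $m_1$ and $\nu_1$. The inequality is preserved: $|m_1(f)|\le\mathcal W(g_1)\,\nu_1(|\nabla f|)$. The remainder $r=\bar g-dm_1/d\pi$ has mean zero. Its norm can be made arbitrarily small, because the density of $\pi$ is positive and continuous.

For $\zeta\in(0,1)$, the function $w=\zeta+(1-\zeta)\,d\nu_1/d\pi$ is a weight. The Poincaré and Cauchy–Schwarz inequalities give
$$\langle f,\bar g\rangle^2\le\Lambda^2\,\pi(w|\nabla f|^2),\qquad\Lambda^2=\frac{\mathcal W(g_1)^2}{1-\zeta}+\frac{C_P\|r\|^2}\zeta.\tag{9}$$
Choose first $\zeta$, then $g_1$, and then the mollifier, so that $\Lambda^2\le\mathcal W(g)^2+\kappa/2$.

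**The estimator.** Let $\|V-V_0\|_\infty\le\eta\le1$. Implied constants below depend only on $g$, $w$ and $C_P$.

The chain has invariant law $\nu=w\pi_V/\pi_V(w)$, whose density is within a factor $e^{2\eta}$ of that of $w\pi$. Put
$$u=1/w,\qquad D=\nu(u)\in[e^{-2\eta},e^{2\eta}],\qquad m=\pi_V(\bar g)=O(\eta),\qquad h=u\,(\bar g-m).$$
Then $\nu(h)=0$. Writing $[\,\cdot\,]$ for averages along the chain, use the estimator
$$\hat g=\pi(g)+\frac{[u\bar g]}{\max\{[u],\,e^{-2\eta}\}}.$$
Since $[u\bar g]=[h]+m[u]$ and $D\ge e^{-2\eta}$,
$$|\hat g-\pi_V(g)|\le e^{2\eta}\big(|[h]|+|m|\,|[u]-D|\big).\tag{10}$$

Let $R_\nu$ denote the functional $R$ for the target $\nu$. We have
$$\nu(fh)=D\big(\langle f,\bar g\rangle+\langle f,r'\rangle\big),\qquad r'=(\bar g-m)\frac{d\pi_V}{d\pi}-\bar g,$$
where $\pi(r')=0$ and $\|r'\|=O(\eta)$. By (9), the Poincaré inequality and $w\ge\zeta$, we get $R_\nu(h)\le\Lambda^2+O(\eta)$.

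Also $R_\nu(u)=O(1)$, since $u$ is bounded and $\nu$ is a bounded perturbation of $\pi$.

Starting from $w\pi$ instead of $\nu$ increases second moments by a factor of at most $e^{2\eta}$. Theorem 5, (2) and (10) therefore give
$$\limsup_{s\to0}B\cdot\mathrm{MSE}_V\le\Lambda^2+O(\eta).$$
A small enough $\eta$ completes the proof. ∎
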